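\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sect}[1]{\begin{center}\textsc{#1}\end{center}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\begin{document}

\begin{center}
{\LARGE\bf Selecting the Mean Structure through the Association Structure: Minimax Thresholds for Clustered Binary Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\centerline{ABSTRACT}
\medskip

\noindent This paper determines how small a coefficient can be and still be selected in a marginal logistic model for $n$ independent clusters, each with $m$ binary responses and $p$ covariates. We assume that $\log p\le nm$, and that the covariates are bounded, vary within clusters and have a known, weakly dependent distribution. When the association is unrestricted, the minimax threshold has order $\{\log p/(nm)\}^{1/2}+n^{-1/2}$. Gao and Yi considered the heredity constraint that a covariate absent from the mean is also absent from the pairwise odds ratios. We show that this constraint, with no model for higher moments, replaces the term $n^{-1/2}$ by a term of order between $1/n$ and $(\log n)/n$. We find its exact order for every cluster size, dimension and sparsity. The optimal rule adds a second-order score to the usual first-order score. In large clusters it selects coefficients whose signs no method can determine. For independent symmetric binary covariates, of which $p^{o(1)}$ are active, and for $m\log p=o(n)$, the threshold for the risk difference under heredity equals that of $nm$ independent observations, including the constant. Some knowledge of the covariate distribution is shown to be necessary. The rates persist when the members' covariate vectors are independent draws from an unknown Markov random field of bounded degree on a finite alphabet.

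\sect{1. Introduction}

In many studies of health and behaviour, a binary outcome is recorded on a large number of people in each of a limited number of schools, clinics or communities. Members of a cluster share conditions that are not observed, and these conditions may alter both the prevalence of the outcome and the effects of the covariates. Marginal models describe such data without a joint distribution. The mean is estimated by generalized estimating equations (GEE; Liang \& Zeger, 1986). A second set of equations estimates the association, expressed through correlations (Prentice, 1988) or pairwise odds ratios (Carey, Zeger \& Diggle, 1993).

When many covariates are available, those that enter the mean have to be selected. Penalized estimating equations were studied by Johnson, Lin \& Zeng (2008), and high-dimensional marginal models by Wang, Zhou \& Qu (2012) and Fang, Ning \& Li (2020). Their rates are governed by the number $n$ of independent units. Xie \& Yang (2003) allow the cluster size $m$ to grow in fixed dimension. For linear models, Belloni et al.\ (2016) replace $n$ by an effective sample size which reflects the most strongly dependent coordinate of the score, and Li, Cai \& Li (2022) obtain optimal estimation rates when the design of the random effects is given. To our knowledge, the information limit for selection in a marginal model with growing clusters has not been determined.

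Gao \& Yi (2012) proposed a hierarchical procedure which selects the mean model first and the association model second. They were motivated in part by a scientific constraint: a covariate with no effect on the mean should have no effect on the odds ratios. We call this constraint \emph{heredity}. Their procedure uses it to prune the association model. Its contrapositive says that a covariate which affects the association must belong to the mean model. We ask how much this information is worth for selecting the mean.

For large clusters, it essentially squares the size of the smallest coefficient that can be selected. Let $N=nm$, suppose that at most $s$ of the $p$ covariates are active, and put $\ell=\log\{e(s\wedge n)\}$ and $L=\log\{e(p\wedge n)\}$. Suppose that $\log p\le N$, and that the covariates are bounded and have a known distribution satisfying the conditions of Appendix A. We prove that the minimax thresholds for exact selection have the following orders:
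\begin{align}
\delta_0&=\sqrt{\frac{\log p}{N}}+\frac1{\sqrt n}
&&\text{(unrestricted association)},\label{d0}\\
\delta_1&=\sqrt{\frac{\log p}{N}}+\frac{\ell}{n}+\frac{L}{n\log(e+mL/n)}
&&\text{(heredity of the odds ratios)},\label{d1}\\
\delta_2&=\sqrt{\frac{\log p}{N}}+\frac{\ell}{n}
&&\text{(heredity of the joint law)}.\label{d2}
\end{align}
Even with unrestricted association, $\log p$ is divided by the number of individuals, and dependence adds a term free of $p$. Under heredity, with $s$ bounded and clusters large enough, an effect of size $\delta$ can be selected from a number of clusters of order $1/\delta$. Order $1/\delta^2$ is needed without heredity, and is still needed under heredity to learn the sign of the effect. The last term of (\ref{d1}) is the cost of constraining only the pairwise odds ratios.

Several earlier ideas are close to ours. In meta-analysis, Han \& Eskin (2011) gain power by testing the joint null hypothesis of no mean effect and no heterogeneity. Hui, M\"uller \& Welsh (2017) impose the analogous hierarchy on fixed and random effects. Kolar, Lafferty \& Wasserman (2011) study recovery of a union of supports in Gaussian sequence models, and Zhou \& Zhang (2026) screen the covariates that affect the covariance in order to improve power. An additive rate resembling (\ref{d0}) occurs for mean functions of functional data (Cai \& Yuan, 2011). The use of a known covariate distribution follows Cand\`es et al.\ (2018). The difficulty specific to our setting is that there is no likelihood, and that moments beyond the second may depend arbitrarily on all the covariates.

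Sections 2 and 3 give the model and the selection rule. Section 4 states the main theorems, and Section 5 treats an unknown covariate distribution. Section 6 compares the thresholds. Conditions and proofs are in the appendices.

\sect{2. Notation and model formulation}

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$. Here $Y_i=(Y_{i1},\dots,Y_{im})^T$ is binary, and $X_i$ is an $m\times p$ matrix with rows $x_{ij}^T$ and entries $x_{ijl}$. The subscript $i$ is dropped for a generic cluster. We call the law of $X$ the design, and write $X_{-l}$ for $X$ without its $l$th column. Throughout, $n\ge2$, $p\ge2$, $1\le s\le p$ and $\log p\le N$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

The mean model is
\begin{equation}\label{mean}
\logit\mu_{ij}=\beta_0+x_{ij}^T\beta,\qquad \mu_{ij}=P(Y_{ij}=1\mid X_i),
\end{equation}
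and $S=\{l\ge1:\beta_l\ne0\}$ is the active set. Let $\phi_{ijk}$ be the odds ratio between $Y_{ij}$ and $Y_{ik}$ given $X_i$. A covariate $l\notin S$ is \emph{pairwise idle} if all the odds ratios are functions of $X_{-l}$. It is \emph{fully idle} if $Y$ is independent of the $l$th column given $X_{-l}$. We consider three increasingly strong assumptions:
\begin{itemize}
\item[$H_0$:] the association is unrestricted;
\item[$H_1$:] every $l\notin S$ is pairwise idle;
\item[$H_2$:] every $l\notin S$ is fully idle.
\end{itemize}
The model $\log\phi_{ijk}=z_{ijk}^T\alpha$ of Gao \& Yi (2012), with $z_{ijk}$ built from $x_{ij}$ and $x_{ik}$ and with their constraint imposed, is a special case of $H_1$. An example is
\begin{equation}\label{loglin}
\log\phi_{ijk}=\sum_{l=1}^p\alpha_lx_{ijl}x_{ikl},
\end{equation}
where the constraint is that $\beta_l=0$ implies $\alpha_l=0$.

For a given design, let $\cP_h(s,\delta)$ be the set of laws which satisfy (\ref{mean}) and $H_h$, with $|S|\le s$, $|\beta_0|+\|\beta\|_1\le1$, and $|\beta_l|\ge\delta$ for all $l\in S$. The minimax threshold is
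$$
\delta_h^*=\inf\Bigl\{\delta>0:\ \inf_{\hat S}\ \sup_{P\in\cP_h(s,\delta)}P(\hat S\ne S)\le\tfrac15\Bigr\},
$$
where $\hat S$ ranges over all selection rules.

\sect{3. Methodology}
\sect{3.1 Objectives and issues}

If the effect of a covariate varies between clusters, its average effect can be estimated only to order $n^{-1/2}$, however large the clusters are. Under heredity, such variation is itself evidence that the covariate is active. A sandwich standard error discounts this evidence, whereas we want a rule that uses it.

Two issues arise. First, the score of an active covariate may have any variance, so the rule must have power uniformly over this variance. Second, $H_1$ controls only two moments of the score of an inactive covariate. Such a covariate may determine every response in an occasional cluster and still leave all pairwise odds ratios unchanged. With many covariates, some will do so several times by chance.

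\sect{3.2 Model selection}

Let $R_i=R(X_i)$ be an $m\times p$ matrix of covariate residuals $r_{ijl}\in[-1,1]$. For covariates in $[-1,1]$ the standard choice is
\begin{equation}\label{res}
r_{ijl}=\tfrac12\{x_{ijl}-E(x_{ijl}\mid\text{all other entries of }X_i)\}.
\end{equation}
With $\xi_{ij}=2Y_{ij}-1$, define
$$
T_{il}=\frac1m\sum_{j=1}^mr_{ijl}\xi_{ij},\qquad
U_l=\frac1n\sum_{i=1}^nT_{il},\qquad
Q_l=\frac1n\sum_{i=1}^nT_{il}^2,\qquad \theta_l=E(T_{il}).
$$
Thus $U_l$ is a first-order score, and $Q_l$ is a second-order score built from the products $\xi_{ij}\xi_{ik}$. Under the conditions of Appendix A, $\theta_l=0$ for $l\notin S$ and $|\theta_l|\ge\kappa|\beta_l|$ for a constant $\kappa>0$. We combine the scores as
\begin{equation}\label{W}
W_l=|U_l|+\lambda Q_l,\qquad \lambda=\min\{1,(mL/n)^{1/2}\}.
\end{equation}
Put
$$
t_2=\sqrt{\frac{\log p}N}+\frac1n,\qquad t_1=t_2+\frac{L}{n\log(e+mL/n)}.
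$$
For a constant $C_1$, the selection rules are
$$
\hat S_0=\{l:|U_l|>C_1\delta_0\},\qquad \hat S_h=\{l:W_l>C_1t_h\}\quad(h=1,2).
$$

Remark 1: Up to a deterministic term, $W_l$ is an upper confidence bound for $|\theta_l|$, valid under any association. A covariate is therefore discarded only when the data show that its effect is small. Heredity ensures that the data can show this for every inactive covariate.

Remark 2: The rules do not use $s$, and they fit no association model. Given the residuals, they take $O(Np)$ operations.

\sect{4. Theory}

Conditions (C1)--(C4) are listed in Appendix A and do not involve the association. Conditions (C1)--(C3) hold for Markov random fields of bounded degree and for Gaussian designs, under the variance bounds given there. The first theorem gives the upper bounds.

\begin{thm}\label{upper}
Assume (C1) and (C2), and fix $\eps\in(0,1)$. There are constants $C_1$ and $C_2$, depending only on $\eps$ and the constant $\sigma$ of these conditions, with the following property. For every law satisfying (\ref{mean}) with $|S|\le s$, each of the following holds with probability at least $1-\eps$:
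\begin{itemize}
\item[(i)] $\max_l|U_l-\theta_l|\le C_1\delta_0$;
\item[(ii)] $\hat S_1$ contains every $l$ with $|\theta_l|\ge C_2\delta_1$, and no pairwise idle covariate;
\item[(iii)] $\hat S_2$ contains every $l$ with $|\theta_l|\ge C_2\delta_2$, and no fully idle covariate.
\end{itemize}
In particular, for $h=0,1,2$, if (C3) and $H_h$ hold and $\min_{l\in S}|\beta_l|\ge C_2\delta_h/\kappa$, then $P(\hat S_h=S)\ge1-\eps$.
\end{thm}

Part (ii) does not assume heredity. If heredity fails, the extra covariates selected by $\hat S_1$ are ones that do affect the odds ratios. Next we show that no term of the thresholds can be improved.

\begin{thm}\label{lower}
Consider any design with $|x_{jl}|\le1$, and for $h=1$ assume also (C4). There is a constant $c>0$, depending at most on the constant in (C4), such that
$$
\inf_{\hat S}\ \sup_{P\in\cP_h(s,c\delta_h)}P(\hat S\ne S)\ge\tfrac14\qquad(h=0,1,2).
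$$
If $s=1$ and the covariates take the values $\pm1$, this remains true when the odds ratios are required to follow model (\ref{loglin}).
\end{thm}

\begin{cor}\label{main}
Suppose that $|x_{jl}|\le1$ and that (C1)--(C4) hold, with (C3) holding whenever $|\beta_0|+\|\beta\|_1\le1$. Then $c\delta_h\le\delta_h^*\le C\delta_h$ for $h=0,1,2$, where $c$ and $C$ are positive and depend only on $\sigma$ and $\kappa$.
\end{cor}

For moderately large clusters we can identify the constant. Call the design \emph{symmetric binary} if the entries of $X$ are independent fair signs, and in that case take $R=X$. Then $\theta_l$ is the risk difference $P(Y_j=1\mid x_{jl}=1)-P(Y_j=1\mid x_{jl}=-1)$.

\begin{thm}\label{const}
Let the design be symmetric binary, let $p\to\infty$ with $m\log p=o(n)$, and fix $\eps\in(0,1)$. There is a rule of the form $\{l:|U_l|+\lambda Q_l>t\}$, with $\lambda$ and $t$ depending on $(n,m,p,s,\eps)$, which equals $S$ with probability tending to one whenever $H_1$ holds, $|S|\le s$ and
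$$
\min_{l\in S}|\theta_l|\ge(1+\eps)\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt N}.
$$
Conversely, no rule is uniformly consistent over the models with independent responses and a single active covariate satisfying $|\theta_l|=(1-\eps)(2\log p/N)^{1/2}$.
\end{thm}

The two bounds agree when $\log s=o(\log p)$. In that case any association obeying heredity has asymptotic design effect one for selection, in the minimax sense. The displayed bound is the same as the exact recovery threshold of the Gaussian sequence model (Butucea et al., 2018).

We now describe what heredity does not provide, and why the second-order score is used.

\begin{thm}\label{limits}
(i) For any design with $|x_{jl}|\le1$ and any $m$, there are laws $P_u$, $u\in\{-1,0,1\}$, with $\beta=u(5\sqrt n)^{-1}(1,0,\dots,0)^T$, such that $P_{-1}$ and $P_1$ satisfy $H_2$, and the three distributions of the sample are within total variation distance $0.3$ of each other.

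(ii) Let the design be symmetric binary, let $n,m,s\to\infty$, and let $\delta=o\{\min(s,m^{1/4})/\sqrt N\}$. For any deterministic cutoffs $t$, the maximal error probability of the rule $\{l:|U_l|>t\}$ over $\cP_2(s,\delta)$ is at least $3/4-o(1)$.
\end{thm}

By part (i), signs cannot be determined below order $n^{-1/2}$, even under $H_2$. Part (i) also applies to any procedure that avoids false selections whatever the association is, as GEE selection of the mean is designed to do. If it returns the empty set with probability at least $0.9$ under $P_0$, it does so with probability at least $0.6$ under $P_1$. Thus the gain is available only to procedures which rely on the constraint. By part (ii), lowering the cutoff for the first-order score is not enough. When $m=p=s=n$, for example, that approach needs signals of order at least $n^{-3/4}$, while $\delta_1$ has order $(\log n)/n$.

The argument behind (\ref{d0}) also gives an estimation result, for which the design need not be known. Let $\hat\beta$ be the working independence lasso, which minimizes
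$$
\frac1N\sum_{i,j}\{\log(1+e^{x_{ij}^Tb})-Y_{ij}x_{ij}^Tb\}+\nu\|b\|_1.
$$

\begin{thm}\label{lasso}
Suppose that the rows of $X$ are independent and identically distributed, with covariance at least $\sigma^{-2}I$, and that (C2) holds with $X$ in place of $R$. Let $\beta_0=0$, $\|\beta\|\le1$ and $|S|\le s$. For $\eps\in(0,1)$ there are positive constants $c,C,C'$, depending only on $\sigma$ and $\eps$, such that for $\nu=C'(\log p/N)^{1/2}$ and any association,
$$
\|\hat\beta-\beta\|^2\le C\Bigl(\frac1n+\frac{s\log p}{N}\Bigr)
$$
with probability at least $1-\eps$, provided that the quantity in parentheses is at most $c$.
\end{thm}

The second term is the usual lasso rate for $N$ independent observations, so the number of active covariates may exceed the number of clusters. By Theorem \ref{limits}(i), the first term cannot be removed, even under heredity.

\sect{5. Implementation: unknown covariate distribution}

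When the design is unknown, we replace $R_i$ by an estimate $\hat R_i$ with entries in $[-1,1]$. Let $\hat U_l$ and $\hat W_l$ be the resulting statistics. Since $|T_{il}|\le1$ and $\lambda\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{pert}
\max\{|\hat U_l-U_l|,|\hat W_l-W_l|\}\le3\Bigl\{\frac1N\sum_{i,j}(\hat r_{ijl}-r_{ijl})^2\Bigr\}^{1/2}.
\end{equation}
This bound is deterministic, so no sample splitting is needed. For discrete covariates such as genotypes, the procedure is as follows.

\begin{itemize}
\item Step 1: For each $l$, pool the $N$ individuals and regress $x_{ijl}$, by least squares, on an arbitrary function of at most $d$ other covariates. Let $\hat r_{ijl}$ be half the residual. The fitted values are cell means, so $|\hat r_{ijl}|\le1$.
\item Step 2: Compute $\hat U_l$ and $\hat W_l$, and apply the rules of Section 3.2.
\end{itemize}
For fixed $d$ and a fixed alphabet, this takes $O(Np^{d+1})$ operations.

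\begin{thm}\label{unknown}
(i) Suppose that the rows of $X$ are independent draws from an unknown Markov random field of degree at most $d$ on an alphabet of $A$ points in $[-1,1]$. Define $\theta_l$ through (\ref{res}). Then Theorem \ref{upper} holds for the two-step procedure, with constants depending only on $d$, $A$ and $\eps$.

(ii) Let $p=2$ and let the rows of $X$ be independent and identically distributed, with $x_{j1}$ uniform on $[0,1]$ and $x_{j2}=\pm1$. Suppose that $E(x_{j2}\mid x_{j1})$ is known only to be bounded by $1/2$ in absolute value. For every $m$ and every rule, the maximal error probability over these designs and over $\cP_2\{2,(5\sqrt n)^{-1}\}$ is at least $1/4$.
\end{thm}

Thus the gain from heredity requires some structural knowledge of the design.

\sect{6. Comparison of the thresholds}

The table gives the orders of (\ref{d0})--(\ref{d2}) when $s$ is fixed and $p=n^a$ for a fixed $a>0$.

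\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cccc}
\hline\hline
cluster size & $H_0$ & $H_1$ & $H_2$\\
\hline
$m\le\log n$ & $\sqrt{\log n/N}$ & $\sqrt{\log n/N}$ & $\sqrt{\log n/N}$\\
$\log n\le m\le n/\log n$ & $1/\sqrt n$ & $\sqrt{\log n/N}$ & $\sqrt{\log n/N}$\\
$m=n$ & $1/\sqrt n$ & $\log n/(n\log\log n)$ & $\sqrt{\log n}/n$\\
$m\ge n^{b}$, fixed $b>1$ & $1/\sqrt n$ & $1/n$ & $1/n$\\
\hline\hline
\end{tabular}
\end{center}

Without heredity, enlarging the clusters stops improving the order of the threshold once $m$ reaches $\log p$. With heredity, each additional member is worth as much as an independent individual, up to a constant, until $m$ reaches $n/\log n$.

\sect{7. Conclusion}

We have determined the minimax thresholds for selecting a marginal mean model, with and without a heredity constraint on the association. In large clusters the constraint carries substantial information about the mean, and a rule which combines first- and second-order scores extracts it at the optimal rate. The results concern clusters of equal size and covariates that vary within clusters. They do not cover a treatment assigned to whole clusters. Except in Theorem \ref{const}, the constants in the cutoffs have not been optimized, and we have not studied their calibration by simulation.

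\sect{Appendix A: regularity conditions}

Let $R_l$ be the $l$th column of $R=R(X)$, let $\Gamma$ be an $m\times p$ matrix of independent standard normal variables, and let $X_{[K]}$ consist of the first $K$ columns of $X$. The constants satisfy $\sigma\ge1$ and $\kappa>0$.
\begin{itemize}
\item[(C1)] $E\{\exp(a^TR_l)\mid X_{-l}\}\le\exp(\sigma^2\|a\|^2/2)$ for all $l$ and all $a\in\mathbb R^m$.
\item[(C2)] $E\Phi(R)\le E\Phi(\sigma\Gamma)$ for every convex function $\Phi$.
\item[(C3)] $\theta_l\beta_l\ge\kappa\beta_l^2$ for all $l$.
\item[(C4)] $E\|X_{[K]}\|^2\le\sigma^2(m+K^2)$ for all $K\le p$.
\end{itemize}
Condition (C1) implies that $E(R_l\mid X_{-l})=0$ and $E(R_lR_l^T\mid X_{-l})\preceq\sigma^2I$. In particular, $\theta_l=0$ for $l\notin S$. The following examples are verified in Appendix C. Their constants do not depend on $m$ or $p$.

Example 1: The entries of $X$ lie in $[-1,1]$ and form a Markov random field, in the sense of the global Markov property, on a graph of degree at most $d$. The expected variance of each entry given all the others is at least $v_0>0$, and $|\beta_0|+\|\beta\|_1\le B$. Then (C1)--(C3) hold for the residuals (\ref{res}). This includes independent covariates and Markov chains, and it allows dependence between members.

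Example 2: The entries of $X$ are jointly normal with covariance $\Sigma\succeq v_0I$ and variances at most $1/v_0$, and $E(\beta_0+x_j^T\beta)^2\le B^2$ for all $j$. Then (C1)--(C3) hold for $\mathrm{vec}(R)=\tanh\{\Sigma^{-1}\mathrm{vec}(X-EX)\}$, with $\tanh$ applied to each entry.

Condition (C4) holds whenever $|x_{jl}|\le1$, the rows are independent and $\max_j\|E(x_jx_j^T)\|$ is bounded.

\sect{Appendix B: proof of the theorems}

We use two standard facts. First, let $D_1,\dots,D_n$ be independent, with $D_i-ED_i\le2$ and $\sum_i\var(D_i)\le V$. Bennett's (1962) inequality, together with $(1+u)\log(1+u)-u\ge(u/2)\log(1+u)$, gives
\begin{equation}\label{bennett}
P\Bigl\{\sum_i(D_i-ED_i)\ge x\Bigr\}\le(1+2x/V)^{-x/4}\qquad(x>0).
\end{equation}
Second, if $K\ge2$ distributions have pairwise Kullback--Leibler divergences at most $(\log K)/4$, then every rule for identifying the true one has maximal error probability at least $1/4$. This follows from Fano's inequality for $K\ge4$ and from Pinsker's inequality for $K=2,3$. We call it the testing bound.

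The first lemma uses the fact that the responses of a cluster carry at most $m$ bits about its covariates. Controlling dependence through information is in the spirit of Russo \& Zou (2020).

\begin{lem}\label{decouple}
Let $R=R(X)$ satisfy (C2), let $\xi\in\{-1,1\}^m$ depend on $X$ in any way, and put $T=R^T\xi/m$. Then $T=G+Z$, where $G$ and $Z$ are functions of $(X,\xi)$ such that
$$
E\exp(tG_l)\le\exp\{\sigma^2t^2/(2m)\}\quad\text{for all }l\text{ and }t,\qquad E\|Z\|^2\le2\sigma^2.
$$
\end{lem}

\begin{proof}
By Strassen's (1965) theorem, (C2) yields a coupling with $R=\sigma E(\Gamma\mid R)$. Take $\Gamma$ conditionally independent of $(X,\xi)$ given $R$, so that $R=\sigma E(\Gamma\mid X,\xi)$.

Let $\pi_z=P(\xi=z)>0$. Given $\xi=z$, the law of $\Gamma$ has density at most $1/\pi_z$ with respect to the standard normal law. Its divergence from that law is therefore at most $\log(1/\pi_z)$. Talagrand's (1996) inequality states that a law with divergence $D$ from the standard normal law can be coupled to it with expected squared Euclidean distance at most $2D$. Applying this for each $z$, we obtain a standard normal matrix $\tilde\Gamma$, independent of $\xi$, with
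$$
E\|\Gamma-\tilde\Gamma\|_F^2\le2\sum_z\pi_z\log(1/\pi_z)\le2m,
$$
where $\|\cdot\|_F$ is the Frobenius norm. Define
$$
G=\frac\sigma mE(\tilde\Gamma^T\xi\mid X,\xi),\qquad Z=\frac\sigma mE\{(\Gamma-\tilde\Gamma)^T\xi\mid X,\xi\}.
$$
We have $\tilde\Gamma^T\xi\sim N(0,mI)$ and $\|(\Gamma-\tilde\Gamma)^T\xi\|^2\le m\|\Gamma-\tilde\Gamma\|_F^2$. Both claims follow from Jensen's inequality.
\end{proof}

The second lemma is an empirical Bernstein bound, of the kind found in Fan, Grama \& Liu (2015) and Howard et al.\ (2021).

\begin{lem}\label{ucb}
For any association, any $\lambda>0$ and any $u>0$,
$$
P(|U_l|+\lambda Q_l\le|\theta_l|-u)\le\exp\{-2\lambda nu/(1+2\lambda)\}.
$$
\end{lem}

\begin{proof}
Changing the sign of $T_{il}$ if necessary, assume that $\theta_l\ge0$. Put $\gamma=2\lambda/(1+2\lambda)$. For $|t|\le1$, the power series of the logarithm gives
$$
-\log(1-\gamma t)\le\gamma t+\frac{\gamma^2t^2}{2(1-\gamma)}=\gamma(t+\lambda t^2).
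$$
Hence $E\exp\{-\gamma(T_{il}+\lambda T_{il}^2)\}\le1-\gamma\theta_l\le e^{-\gamma\theta_l}$. Multiply over $i$ and apply Markov's inequality.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{upper}}
\begin{proof}
Below, $C$ denotes constants depending only on $\sigma$ and $\eps$. Apply Lemma \ref{decouple} to each cluster, and let bars denote averages over clusters. Since $EG=0$,
\begin{equation}\label{split}
U-\theta=\bar G+(\bar Z-EZ).
\end{equation}
A union bound gives $\|\bar G\|_\infty\le C(\log p/N)^{1/2}$ with probability at least $1-\eps/2$. Also $E\|\bar Z-EZ\|^2\le2\sigma^2/n$, so $\|\bar Z-EZ\|\le Cn^{-1/2}$ with probability at least $1-\eps/2$. This proves (i).

For (ii) and (iii), note that
\begin{equation}\label{elem}
\ell\le L\le3\log p,\qquad \frac\lambda m\le\sqrt{\frac LN},\qquad \frac{\ell}{n\lambda}\le\frac\ell n+\sqrt{\frac LN},\qquad\frac{\log p}N\le\sqrt{\frac{\log p}N}.
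\end{equation}
Put $z_l=EZ_l^2$. Call $l$ heavy if $z_l>\eps/(\sigma^2n^2)$, and light otherwise. Since $\sum_lz_l\le2\sigma^2$, there are at most $2\sigma^4n^2/\eps$ heavy covariates. Each of the following four steps has failure probability at most $\eps/4$.

\emph{Step 1: light covariates.} Let $\tilde Z_{il}$ be $Z_{il}$ clipped to $[-1,1]$, and put $\tilde G_{il}=T_{il}-\tilde Z_{il}$. Because $|T_{il}|\le1$, we have $|\tilde G_{il}|\le|G_{il}|$, and so $E\exp\{m\tilde G_{il}^2/(4\sigma^2)\}\le\sqrt2$. Chernoff bounds and a union bound show that, with probability at least $1-\eps/8$, for all $l$,
\begin{equation}\label{subg}
\Bigl|\frac1n\sum_i(\tilde G_{il}-E\tilde G_{il})\Bigr|\le C\sqrt{\frac{\log p}N},\qquad
\frac1n\sum_i\tilde G_{il}^2\le C\Bigl(\frac1m+\frac{\log p}N\Bigr).
\end{equation}
Apply (\ref{bennett}) with $x=8$ and $V=nz_l$ to $\tilde Z_{il}$, $-\tilde Z_{il}$ and $\tilde Z_{il}^2$. Summed over the light covariates, the failure probabilities are at most
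$$
\frac3{256}\sum_{l\text{ light}}n^2z_l^2\le\frac3{256}\cdot\frac{\eps}{\sigma^2}\cdot2\sigma^2<\frac\eps8.
$$
Outside these events, every light $l$ has $|n^{-1}\sum_i(\tilde Z_{il}-E\tilde Z_{il})|\le8/n$ and $n^{-1}\sum_i\tilde Z_{il}^2\le9/n$. Using $T_{il}^2\le2\tilde G_{il}^2+2\tilde Z_{il}^2$ and (\ref{elem}), we obtain
$$
\bigl|W_l-|\theta_l|\bigr|\le Ct_2\qquad\text{for all light }l.
$$

\emph{Step 2: heavy active covariates.} Their number is at most $\min(s,Cn^2)\le e^{C\ell}$. Apply Lemma \ref{ucb} with $u=C\ell/(n\lambda)$ and a larger $C$. By (\ref{elem}), all of them satisfy $W_l\ge|\theta_l|-C\delta_2$.

\emph{Step 3: heavy pairwise idle covariates.} Two margins and an odds ratio determine a $2\times2$ table. So if $l$ is pairwise idle, $M=E(\xi\xi^T\mid X)$ is a function of $X_{-l}$. It is positive semidefinite with trace $m$, and (C1) gives
\begin{equation}\label{var}
ET_{il}=0,\qquad ET_{il}^2=m^{-2}E\,\mathrm{tr}\{M\,E(R_lR_l^T\mid X_{-l})\}\le\sigma^2/m.
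\end{equation}
The statistic $W_l$ is the larger of the two averages of $D_i=\pm T_{il}+\lambda T_{il}^2$. These variables satisfy $D_i\le2$, $0\le ED_i\le\lambda\sigma^2/m$ and $\var(D_i)\le4\sigma^2/m$. Put
$$
w=\frac{mL}n,\qquad a=\sqrt{\frac LN}+\frac L{n\log(e+w)},\qquad\text{so that}\quad ma=\sqrt w+\frac w{\log(e+w)}.
$$
We have $ma\log(1+ma)\ge w/2$. For $w\le1$ this follows from $\log(1+\sqrt w)\ge\sqrt w/2$, and for $w>1$ from $(1+\sqrt w)^2\ge e+w$. Equivalently, $na\log(1+ma)\ge L/2$. For $C\ge2\sigma^2$, inequality (\ref{bennett}) with $x=Cna$ now gives
$$
P(W_l>\lambda\sigma^2/m+Ca)\le2(1+ma)^{-Cna/4}\le2e^{-CL/8}.
$$
There are at most $\min(p,2\sigma^4n^2/\eps)$ heavy covariates. For $C$ large enough, a union bound shows that all the heavy pairwise idle ones satisfy $W_l\le Ct_1$.

\emph{Step 4: fully idle covariates.} For such $l$, condition (C1) continues to hold given $(X_{-l},Y)$. Hence $E\exp(tT_{il})\le\exp\{\sigma^2t^2/(2m)\}$, and (\ref{subg}) holds for these $l$ with $T_{il}$ in place of $\tilde G_{il}$. All fully idle covariates therefore satisfy $W_l\le Ct_2$.

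Take any sufficiently large $C_1$, and then $C_2>2C_1$ sufficiently large. Since $t_h\le\delta_h$ and $\delta_2\le\delta_1$, Steps 1--3 prove (ii), and Steps 1, 2 and 4 prove (iii). The final assertion follows from (C3).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{lower} and Corollary \ref{main}}
\begin{proof}
The classes $\cP_h(s,\delta)$ grow as $h$ or $\delta$ decreases, so it suffices to treat each term of $\delta_h$ separately. We always take $\beta_0=0$. Then (\ref{mean}) says that $E(\xi_j\mid X)=\tanh(x_j^T\beta/2)$. Write $e_l$ for the $l$th unit vector.

For $0<\delta\le1$, put $\vartheta=\tanh(\delta/2)\le\delta/2$ and $g(x)=\tanh(\delta x/2)/\vartheta$. On $[-1,1]$ we have $|g(x)|\le1$ and $|g(x)-x|\le\delta^2$. Say that a cluster has type $(l,\pm)$ if its $\xi_j$ are conditionally independent with means $\pm g(x_{jl})$. In the mixtures below, we bound divergences by revealing the types, which can only increase them.

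\emph{(a) The term $(\log p/N)^{1/2}$, under $H_2$.} Let the responses be conditionally independent, with $\beta=\delta e_l$ for some $l\le p$. Two Bernoulli laws whose logits differ by $u$ have divergence at most $u^2/8$. The pairwise divergences of the samples are thus at most $N\delta^2/2$. The testing bound applies with $\delta^2=\log p/(2N)$.

\emph{(b) The term $n^{-1/2}$, under $H_0$.} Let $\delta=(5\sqrt n)^{-1}$. Under $P_u$, $u\in\{-1,0,1\}$, a cluster has type $(1,\pm)$ with probability $1/4\pm u\vartheta/2$, independently of $X$. Otherwise its $\xi_j$ are independent fair signs. Then $E(\xi_j\mid X)=\tanh(u\delta x_{j1}/2)$, so $\beta=u\delta e_1$. The type probabilities are at least $1/8$, and two of them vary, each by at most $\vartheta$. Bounding the divergence by the chi-squared distance, we find that the pairwise divergences of the samples are at most $16n\vartheta^2\le4/25<(\log2)/4$. Apply the testing bound to $P_0$ and $P_1$.

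\emph{(c) The term $\ell/n$, under $H_2$.} We construct an exactly logistic mean in which each active covariate affects only rare clusters. The construction is a version of the two-coin algorithm of Gon\c calves, \L atuszy\'nski \& Roberts (2017), with part of the randomness shared within the cluster. Put
$$
q=\min(s,p-1,\lfloor\sqrt n\rfloor),\qquad\delta=\frac{\log(eq)}{400n}.
$$
Then $q\delta\le1$, and $\delta\ge c\ell/n$ for an absolute constant $c>0$. Let $S$ be uniform among the subsets of $\{1,\dots,q+1\}$ of size $q$. Given $S$, let $B_1,B_2,\dots$ be independent random sets, each containing each $l\in S$ independently with probability $1-e^{-\delta}$. Cut this sequence after every empty set, and give the $i$th block to cluster $i$. The blocks are independent and identically distributed.

Each member $j$ goes through the sets of its block in order, using its own independent randomness. At a set $B$ it proposes a fair sign $z$, and accepts it with probability $\prod_{l\in B}f(zx_{jl})$, where
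$$
f(x)=\frac{e^{-\delta(1-x)/2}-e^{-\delta}}{1-e^{-\delta}}\in[0,1].
$$
Its response $\xi_j$ is the first accepted sign. At the empty set, acceptance is certain. Averaged over $B$, the acceptance probability is $\prod_{l\in S}e^{-\delta(1-zx_{jl})/2}$. For a single member the rounds are independent and identically distributed, so $P(\xi_j=z\mid X)$ is proportional to $\exp(z\delta\sum_{l\in S}x_{jl}/2)$. Thus (\ref{mean}) holds with $\beta_l=\delta$ on $S$. Only the columns in $S$ are used, so $H_2$ holds.

The $n$ blocks have expected total length $ne^{q\delta}\le en$. Their total length exceeds $40n$ with probability less than $0.07$. The probability that every element of $S$ occurs among the first $40n$ sets is
$$
(1-e^{-40n\delta})^q\le\exp\{-q(eq)^{-1/10}\}\le\exp(-e^{-1/10})<0.41.
$$
So with probability greater than $1/2$, some element of $S$ occurs in none of the $n$ blocks. Now reveal the blocks. Given them, the law of the data does not depend on $S$. Their likelihood is the same for all candidates $S$ that contain every element seen. On the above event there are at least two such candidates, so the Bayes error is at least $1/4$.

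\emph{(d) The term $b=L/\{n\log(e+w)\}$, where $w=mL/n$, under $H_1$.} If $w\le1$, then $b\le L/n\le(L/N)^{1/2}$, and (a) suffices. Assume that $w>1$, and put
$$
K=\min(p,\lceil n^{1/4}\rceil),\qquad\delta=\frac b{224\sigma^2}.
$$
Then $K\ge2$ and $\log K\ge L/10$. Since $L\le2\sqrt n$, we have $K^2\le4\sqrt n\le8n/L<8m$. Also $K\delta^4\le1$ and $\vartheta\le1/4$. Let $F$ be the $m\times K$ matrix with entries $g(x_{jl})$. We have $\|F-X_{[K]}\|^2\le mK\delta^4\le m$, so (C4) gives $E\|F\|^2\le20\sigma^2m$. Define
$$
\omega=\frac1{16(\|F\|^2+K)},\qquad\rho=1-2K\omega-\vartheta\ge\frac12.
$$
These are functions of $X$, and $E(1/\omega)\le448\sigma^2m$.

We shall let each of the first $K$ covariates affect occasional clusters, and cancel the effect on the pairwise moments by means of a further, balancing type. Let $\Psi$ be the $m\times m$ matrix with zero diagonal whose other entries are those of $-(2\omega/\rho)FF^T$. The difference of two positive semidefinite matrices has norm at most the larger of their norms, so $\|\Psi\|\le4\omega\|F\|^2\le1/4$. The operator norm is submultiplicative under entrywise products. Hence the matrix $\sin(\pi\Psi/2)$, defined entrywise, has norm at most $\sinh(\pi/8)<1$, and $I+\sin(\pi\Psi/2)$ is a correlation matrix. In a cluster of balancing type, $\xi$ is the vector of signs of a centred normal vector with this correlation matrix, as in Emrich \& Piedmonte (1991). These signs have mean zero and, by the arcsine formula, cross moments $\Psi_{jk}$ for $j\ne k$.

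For $l\le K$ define $P_l$ as follows. Given $X$, the type $(l,+)$ has probability $\omega+\vartheta$. Each of the other $2K-1$ types $(l',\pm)$, $l'\le K$, has probability $\omega$. The balancing type has probability $\rho$. Then $E(\xi_j\mid X)=\vartheta g(x_{jl})=\tanh(\delta x_{jl}/2)$, and for $j\ne k$,
$$
E(\xi_j\xi_k\mid X)=2\omega(FF^T)_{jk}+\rho\Psi_{jk}+\vartheta g(x_{jl})g(x_{kl})=\vartheta g(x_{jl})g(x_{kl}).
$$
So $\beta=\delta e_l$, and all pairwise laws depend only on column $l$. Therefore $H_1$ holds.

The law of $Y$ given $X$ and the type does not depend on $l$. By Jensen's inequality, the pairwise divergences of the samples are at most
$$
n\vartheta E\log(1+\vartheta/\omega)\le n\delta\log(1+224\sigma^2m\delta)\le n\delta\log(1+w)\le\frac L{224}\le\frac{\log K}4.
$$
The testing bound applies.

Finally, let $s=1$ and let the covariates be $\pm1$. In each construction there is a single column $l$ such that the conditional law of $(\xi_jx_{jl},\xi_kx_{kl})$ depends neither on $X$ nor on the pair $j\ne k$, and has four positive cells. Changing the sign of one response inverts the odds ratio, so $\log\phi_{jk}=\alpha_lx_{jl}x_{kl}$. This is model (\ref{loglin}).

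Corollary \ref{main} follows on combining the theorem with Theorem \ref{upper} for $\eps=1/5$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{const}}
\begin{proof}
Put $\Lambda=\log s+(\log p)^{1/2}$, and choose
$$
\lambda=\sqrt{\frac{m\Lambda}{2n}},\qquad x=\Bigl(1+\frac\eps2\Bigr)\sqrt{\frac{2\log p}N},\qquad t=\frac\lambda m+x.
$$
Since $m\log p=o(n)$, we have $\lambda\to0$ and $mx\to0$. Condition (C1) holds with $\sigma=1$. By (\ref{var}), for $l\notin S$ the variables $\pm T_{il}+\lambda T_{il}^2$ have mean at most $\lambda/m$ and variance at most $(1+\lambda)^2/m$. Bernstein's inequality bounds the probability of any false selection by
$$
2p\exp\Bigl\{-\frac{Nx^2}{2(1+\lambda)^2+4mx/3}\Bigr\}\to0.
$$
Next apply Lemma \ref{ucb} with $u=(1+2\lambda)\{\Lambda/(2N)\}^{1/2}$. With probability at least $1-se^{-\Lambda}\to1$, all $l\in S$ have $|U_l|+\lambda Q_l>|\theta_l|-u$. Moreover $t+u=x+(1+\lambda)(2\Lambda/N)^{1/2}$, which is eventually below the assumed lower bound on $|\theta_l|$.

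For the converse, let the active covariate be uniform on $\{1,\dots,p\}$, with risk difference $\theta=(1-\eps)(2\log p/N)^{1/2}$. Its mutual information with the sample is at most the divergence from the model with $\beta=0$, which is $\{1+o(1)\}N\theta^2/2$. By Fano's inequality, the error probability is at least $1-(1-\eps)^2-o(1)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{limits}}
\begin{proof}
For (i), take the laws in part (b) of the proof of Theorem \ref{lower}. Pinsker's inequality bounds their total variation distances by $(2/25)^{1/2}<0.3$.

For (ii), suppose first that $t<4/\sqrt N$, and let the $\xi_{ij}$ be independent fair signs, independent of the covariates. The variables $\sqrt NU_l$ are then independent and asymptotically standard normal. Since $p\ge s\to\infty$, a false selection occurs with probability tending to one.

Suppose next that $t\ge4/\sqrt N$, and let $q=\min(s,\lfloor m^{1/4}\rfloor)$. Increasing $\delta$ shrinks the class, so we may assume that $\delta\sqrt N\to\infty$ and $\delta\sqrt N=o(q)$. Let the $\zeta_{il}$ be independent and uniform on $[-1,1]$, independent of the covariates. Given these and the covariates, let the $\xi_{ij}$ be independent with means
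$$
\tanh\Bigl(\frac\delta2\sum_{l\le q}x_{ijl}\Bigr)+\delta\sqrt n\sum_{l\le q}\zeta_{il}x_{ijl}.
$$
Since $q\delta\sqrt n=o(q^2/\sqrt m)\to0$, this eventually defines a law in $\cP_2(s,\delta)$, with $S=\{1,\dots,q\}$ and $0\le\theta_l\le\delta/2$.

Given the $\zeta_{il}$, for $l\le q$ the score $U_l$ has mean $\theta_l+\delta\sqrt n\,\bar\zeta_l$ and variance at most $1/N$. By the local limit theorem, the density of $\sqrt n\,\bar\zeta_l$ is eventually bounded below on $[-1,1]$. So the conditional mean lies within $2/\sqrt N$ of zero with probability at least $c/(\delta\sqrt N)$, independently over $l\le q$. With probability tending to one, this happens for some $l\le q$. For the first such $l$, Chebyshev's inequality gives $|U_l|\le4/\sqrt N\le t$ with conditional probability at least $3/4$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{lasso}}
\begin{proof}
Lemma \ref{decouple} does not require $R$ to be bounded, so we apply it with $R=X$. The negative gradient of the loss at $\beta$ is
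$$
\frac1N\sum_{i,j}x_{ij}(Y_{ij}-\mu_{ij})=\frac12(U-\theta)-\frac1{2N}\sum_{i,j}\{x_{ij}(2\mu_{ij}-1)-\theta\}.
$$
By (C2) the rows are centred and sub-Gaussian. Each coordinate of the last sum therefore has $N$ independent, centred, sub-Gaussian terms. Together with (\ref{split}), this shows that with probability at least $1-\eps/2$ the gradient equals $g_1+g_2$, where $\|g_1\|_\infty\le\nu/4$ and $\|g_2\|\le Cn^{-1/2}$, provided that $C'$ is large enough.

Let $\mathcal E(\Delta)$ be the remainder in the first-order Taylor expansion of the loss about $\beta$. It depends on the data only through the $N$ independent covariate vectors. For centred sub-Gaussian covariates with covariance bounded below, and for $\|\beta\|\le1$, Negahban et al.\ (2012; Proposition 2 of the long version) show that
$$
\mathcal E(\Delta)\ge\kappa_1\|\Delta\|^2-\kappa_2(\log p/N)^{1/2}\|\Delta\|_1\|\Delta\|\qquad\text{for all }\|\Delta\|\le1,
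$$
with probability at least $1-c_1e^{-c_2N}$. Here the four constants are positive and depend only on $\sigma$. This probability exceeds $1-\eps/2$ when $c$ is small, because $N\ge1/c$.

Take $C'\ge4\kappa_2$. For $\|\Delta\|\le1$, the penalized objective at $\beta+\Delta$ exceeds its value at $\beta$ by at least
$$
\kappa_1\|\Delta\|^2-\frac\nu2\|\Delta\|_1-\frac{C\|\Delta\|}{\sqrt n}+\nu(\|\Delta_{S^c}\|_1-\|\Delta_S\|_1)
\ge\kappa_1\|\Delta\|^2-\Bigl(\frac32\nu\sqrt s+\frac C{\sqrt n}\Bigr)\|\Delta\|.
$$
This is positive on the sphere of radius $(3\nu\sqrt s+2Cn^{-1/2})/\kappa_1$, and that radius is at most one when $c$ is small. By convexity, every minimizer lies inside the sphere.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{unknown}}
\begin{proof}
(i) Conditions (C1) and (C2) hold as in Example 1; they do not use its variance bound. Fix $l$ and condition on all the other columns in the sample. The $N$ regression errors $2r_{ijl}$ are then independent, centred and bounded. The difference between the fitted and true regression vectors lies in one of at most $p^d$ subspaces, each of dimension at most $A^{2d}$. By the least squares inequality, its norm is at most twice that of the projection of the error vector on this subspace.

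Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of each subspace, and take a union bound over the subspaces and over $l$. With probability at least $1-\eps/2$,
$$
\max_l\sum_{i,j}(\hat r_{ijl}-r_{ijl})^2\le C\{A^{2d}+(d+1)\log p+\log(2/\eps)\}.
$$
By (\ref{pert}), all the statistics change by at most a constant times $(\log p/N)^{1/2}$. In the proof of Theorem \ref{upper}, applied with $\eps/2$, this is absorbed by increasing $C_1$ and $C_2$.

(ii) We hide a dependence at a fine scale, as in Shah \& Peters (2020). Write $(x_1,x_2)$ for a row. Put $\delta=(5\sqrt n)^{-1}$ and $\mu^0(x_1)=\expit(x_1/2)$, and define $D_0$ and $D_1$ by
$$
\expit(x_1/2+\delta x_2)-\mu^0(x_1)=\delta\{D_0(x_1)+x_2D_1(x_1)\}.
$$
Then $|D_0|+|D_1|\le1/4$. Give each cluster a random sign $\zeta$, independent of $X$, and let the responses be independent given $(X,\zeta)$.

Under the first law, $x_2$ is a fair sign independent of $x_1$, $E\zeta=2\delta$, and the success probability is $\mu^0+\zeta(D_0+x_2D_1)/2$. Then $\beta=(1/2,\delta)^T$ and $S=\{1,2\}$.

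For a function $f$ with values $\pm1$, define a second law by $E(x_2\mid x_1)=f(x_1)/2$, $E\zeta=0$, and success probability $\mu^0+\zeta(D_0+2fD_1)/2$. All these probabilities lie in $(0,1)$. Now $\beta=(1/2,0)^T$ and $S=\{1\}$. Both laws satisfy $H_2$.

Let $f$ take independent fair signs on $J$ equal subintervals of $[0,1]$. Except with probability at most $N^2/J$, the $N$ values of $x_1$ fall in distinct subintervals. Given such values, the $N$ pairs $\{f(x_1),x_2\}$ are independent, $x_2$ is fair, and $E\{f(x_1)\mid x_2\}=x_2/2$. The mixture over $f$ then coincides with the first law modified to have $E\zeta=0$. The modification changes the law of the sample by a divergence of at most $4n\delta^2=4/25$. So the mixture is within total variation distance $0.3+N^2/J$ of the first law, and the claim follows for large $J$.
\end{proof}

\sect{Appendix C: verification of the conditions}

\emph{Example 1.} Colour the graph properly with $d+1$ colours, and write $R=\sum_cR^{(c)}$, where $R^{(c)}$ retains the entries of colour $c$. Given the covariates of the other colours, the entries of $R^{(c)}$ are independent, centred and in $[-1,1]$. Each is dominated in the convex order by a fair sign, and hence by $(\pi/2)^{1/2}$ times a standard normal variable. For convex $\Phi$,
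$$
E\Phi(R)\le\frac1{d+1}\sum_cE\Phi\{(d+1)R^{(c)}\}\le E\Phi\{(d+1)(\pi/2)^{1/2}\Gamma\}.
$$
This is (C2). The same argument, applied to column $l$ given $X_{-l}$, yields (C1). For (C3), $\theta_l$ is the average over $j$ of $E\cov(x_{jl},\mu_j\mid\text{other entries})$. Writing the covariance by means of a conditionally independent copy of $x_{jl}$ gives $\theta_l\beta_l\ge v_0\beta_l^2\min_{|t|\le B}\expit'(t)$.

\emph{Example 2.} Put $u=\Sigma^{-1}\mathrm{vec}(X-EX)$. Then $\mathrm{vec}(R)=F(\gamma)$, where $\gamma$ is standard normal, $F$ is $v_0^{-1/2}$-Lipschitz and $EF(\gamma)=0$. Pisier's (1986) inequality states that $E\Phi\{F(\gamma)\}\le E\Phi\{(\pi/2)F'(\gamma)\tilde\gamma\}$ for convex $\Phi$, where $\tilde\gamma$ is an independent copy of $\gamma$. Given $\gamma$, the vector $F'(\gamma)\tilde\gamma$ is centred normal with covariance at most $v_0^{-1}I$, which proves (C2). Since $\cov\{u,\mathrm{vec}(X)\}=I$, the column $R_l$ is independent of $X_{-l}$, so (C1) follows from (C2).

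For (C3), let $\tau^2\in[v_0,1/v_0]$ be the variance of $x_{jl}$ given the other entries. The linear predictor of member $j$ is $\eta+\beta_l\tau^2u_{jl}$, where $\eta$ is independent of $u_{jl}\sim N(0,\tau^{-2})$. Hence $E\eta^2\le B^2$ and $|\beta_l|\tau\le B$. By the symmetry of $u_{jl}$,
$$
\beta_lE(r_{jl}\xi_j)=E\bigl[\beta_l\tanh(u_{jl})\{\expit(\eta+\beta_l\tau^2u_{jl})-\expit(\eta-\beta_l\tau^2u_{jl})\}\bigr].
$$
The integrand is nonnegative. It is at least a constant times $\beta_l^2$ on the event $\{|\eta|\le2B,\ 1/2\le\tau|u_{jl}|\le1\}$, whose probability is bounded below.

\emph{Condition (C4).} For independent rows with entries in $[-1,1]$, each entry of $X_{[K]}^TX_{[K]}$ has variance at most $m$. Bounding the operator norm of the centred matrix by its Frobenius norm gives $E\|X_{[K]}\|^2\le m\max_j\|E(x_jx_j^T)\|+K\sqrt m$, and $K\sqrt m\le m+K^2$.

\bigskip
\noindent{\large\bf References}
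\begin{description}

\item Belloni, A., Chernozhukov, V., Hansen, C. \& Kozbur, D. (2016). Inference in high-dimensional panel models with an application to gun control. \emph{Journal of Business \& Economic Statistics} \textbf{34}, 590--605.

\item Bennett, G. (1962). Probability inequalities for the sum of independent random variables. \emph{Journal of the American Statistical Association} \textbf{57}, 33--45.

\item Butucea, C., Ndaoud, M., Stepanova, N. A. \& Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{Annals of Statistics} \textbf{46}, 1837--1875.

\item Cai, T. T. \& Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Annals of Statistics} \textbf{39}, 2330--2355.

\item Cand\`es, E., Fan, Y., Janson, L. \& Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society, Series B} \textbf{80}, 551--577.

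\item Carey, V., Zeger, S. L. \& Diggle, P. (1993). Modelling multivariate binary data with alternating logistic regressions. \emph{Biometrika} \textbf{80}, 517--526.

\item Emrich, L. J. \& Piedmonte, M. R. (1991). A method for generating high-dimensional multivariate binary variates. \emph{The American Statistician} \textbf{45}, 302--304.

\item Fan, X., Grama, I. \& Liu, Q. (2015). Exponential inequalities for martingales with applications. \emph{Electronic Journal of Probability} \textbf{20}, 1--22.

\item Fang, E. X., Ning, Y. \& Li, R. (2020). Test of significance for high-dimensional longitudinal data. \emph{Annals of Statistics} \textbf{48}, 2622--2645.

\item Gao, X. \& Yi, G. Y. (2012). Simultaneous model selection and estimation for mean and association structures with clustered binary data. arXiv preprint, August 2012.

\item Gon\c calves, F. B., \L atuszy\'nski, K. \& Roberts, G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Brazilian Journal of Probability and Statistics} \textbf{31}, 732--745.

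\item Han, B. \& Eskin, E. (2011). Random-effects model aimed at discovering associations in meta-analysis of genome-wide association studies. \emph{American Journal of Human Genetics} \textbf{88}, 586--598.

\item Howard, S. R., Ramdas, A., McAuliffe, J. \& Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics} \textbf{49}, 1055--1080.

\item Hui, F. K. C., M\"uller, S. \& Welsh, A. H. (2017). Hierarchical selection of fixed and random effects in generalized linear mixed models. \emph{Statistica Sinica} \textbf{27}, 501--518.

\item Johnson, B. A., Lin, D. Y. \& Zeng, D. (2008). Penalized estimating functions and variable selection in semiparametric regression models. \emph{Journal of the American Statistical Association} \textbf{103}, 672--680.

\item Kolar, M., Lafferty, J. \& Wasserman, L. (2011). Union support recovery in multi-task learning. \emph{Journal of Machine Learning Research} \textbf{12}, 2415--2435.

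\item Li, S., Cai, T. T. \& Li, H. (2022). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. \emph{Journal of the American Statistical Association} \textbf{117}, 1835--1846.

\item Liang, K.-Y. \& Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} \textbf{73}, 13--22.

\item Negahban, S. N., Ravikumar, P., Wainwright, M. J. \& Yu, B. (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science} \textbf{27}, 538--557. Long version: arXiv:1010.2731v1.

\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics \textbf{1206}, 167--241. Springer.

\item Prentice, R. L. (1988). Correlated binary regression with covariates specific to each binary observation. \emph{Biometrics} \textbf{44}, 1033--1048.

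\item Russo, D. \& Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Transactions on Information Theory} \textbf{66}, 302--323.

\item Shah, R. D. \& Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} \textbf{48}, 1514--1538.

\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} \textbf{36}, 423--439.

\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis} \textbf{6}, 587--600.

\item Wang, L., Zhou, J. \& Qu, A. (2012). Penalized generalized estimating equations for high-dimensional longitudinal data analysis. \emph{Biometrics} \textbf{68}, 353--360.

\item Xie, M. \& Yang, Y. (2003). Asymptotics for generalized estimating equations with large cluster sizes. \emph{Annals of Statistics} \textbf{31}, 310--347.

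\item Zhou, J. \& Zhang, Z. (2026). Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.

\end{description}
\end{document}
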